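# LÉVY BANDITS WITH GENERAL DISCOUNTING: AN INDEX THEOREM AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

> Kaspi and Mandelbaum showed that index strategies are optimal for exponentially discounted bandits whose arms are independent Lévy processes with continuous nondecreasing rewards. We treat the same bandits, under a corresponding moment condition, with any nonincreasing integrable discount function, finite horizons included. At each date an arm is given an index, namely its expected reward at the supremum of its driver over the remaining horizon. If the order of these indices is never reversed as the date changes, then index strategies are optimal and the value has an index representation. This condition is automatic under exponential discounting. It also holds, whatever the discount function, for identical arms and for some families of unlike arms. Conversely, it is necessary if some continuous monotone priority rule is to be optimal for each pair of arms, from all states and dates. It follows that when the order of the classical indices does not depend on the discount rate, the classical index strategies are optimal for every finite horizon.

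*Key words and phrases.* Multi-armed bandits, Lévy processes, finite horizon, general discounting, Wiener–Hopf factorization, optional increasing path.

## 1. Introduction

In a multi-armed bandit, a controller divides time among independent arms. An arm moves, and pays, only while it is pulled. When rewards are discounted exponentially, it is optimal to pull an arm whose Gittins index is largest [6].

Kaspi and Mandelbaum ([9], Theorem 3.1) proved this for arms driven by Lévy processes, and identified the index with a Wiener–Hopf factor acting on the reward function. Their work followed [8], [12] and [4]. The index theorem has since been established for very general arms [5, 10, 1] and under restrictions on switching [2], and Lévy indices have been computed for random decision times [14, 13]. In all these works the discounting is exponential.

There is a reason for this restriction. Berry and Fristedt ([3], Chapter 6) showed that, among regular discount sequences, only the geometric ones admit an index theorem for all Bernoulli bandits. At a finite horizon, index rules are therefore usually studied as approximations [7, 11]. Mixing over discount rates does not help, since it produces only completely monotone discount functions.

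Here we ask, for a given discount function, which Lévy bandits obey an index theorem. The model is set up in Section 2 and the answer is stated in Section 3. It rests on a condition, called coherence, which compares quantities computed from each arm separately. Theorem 3.1 shows that coherence is sufficient, and its exponential case is the theorem of [9]. Theorem 3.2 shows that it is necessary, among continuous monotone priority rules that do not depend on the date. Theorem 3.3 characterizes the pairs of arms that can be played optimally without knowing the horizon. For incoherent bandits we do not find an optimal strategy, but we bound the loss of index strategies.

Sections 4 and 5 deal with indices and index strategies, and Section 6 with examples. The theorems are proved in Sections 7 and 8. The proofs borrow Weber's prevailing charges [18], Whittle's decomposition of the value by index levels [19], and an interchange of arms in the spirit of [16]. In the classical arguments, delaying an arm multiplies its rewards by a constant, and this is no longer so. The main new steps are Lemma 7.2, which replaces that property, and the inversion argument of Section 8.

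## 2. Problem formulation

Arm $k$, $1\le k\le d$, is a real Lévy process $X^k$ with respect to a right-continuous filtration $\mathscr F^k$, together with a continuous nondecreasing reward function $r^k$. Under $P_x$ the filtrations are independent and the arms start from $x=(x^1,\dots,x^d)$. When only one arm is involved, the subscript on $P$ or $E$ is its starting point. Put
$$\underline X^k_u=\inf_{w\le u}X^k_w,\qquad \overline X^k_u=\sup_{w\le u}X^k_w,\qquad \xi^k=X^k-\underline X^k .$$

For $p\in\mathbb R^d_+$, let $\mathscr F_p$ be $\mathscr F^1_{p_1}\vee\dots\vee\mathscr F^d_{p_d}$, augmented by the null sets. This filtration is right-continuous in $p$, because conditional expectations of products factor over the arms. As in [12, 9], a *strategy* is a nondecreasing $\mathbb R^d_+$-valued process $T$ such that
$$T_1(t)+\dots+T_d(t)=t,\qquad \{T(t)\le p\}\in\mathscr F_p,\qquad t\ge0,\ p\in\mathbb R^d_+ .$$
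Each $T_k$ is then 1-Lipschitz. For a process $Z^k$ attached to arm $k$, we write $Z^k_T(t)$ for its value at $T_k(t)$.

A *discount function* is a nonincreasing, right-continuous, integrable function $\alpha\ge0$ on $[0,\infty)$ with $\alpha(0)=1$. We write $\alpha(t)=P(H>t)$, where the *horizon* $H$ is independent of the arms, and put $A=\int_0^\infty\alpha(t)\,dt$. A fixed horizon $h$ corresponds to $\alpha=1_{[0,h)}$. We assume throughout that
$$E_y\int_0^\infty\alpha(t)\sup_{u\le t}|r^k(X^k_u)|\,dt<\infty\qquad\text{for all } k \text{ and } y. \tag{2.1}$$
For exponential $\alpha$ this is equivalent to the moment condition of [9]; see Section 4.2.

The reward of a strategy $T$ that is started at *date* $s\ge0$ is
$$R_s(T)=\sum_k\int_0^\infty\alpha(s+t)\,r^k[X^k_T(t)]\,dT_k(t). \tag{2.2}$$
It is dominated by the integrable variable $\sum_k\int\alpha(u)|r^k(X^k_u)|\,du$, and
$$R_s(T)=\int_{(s,\infty)}P(H\in dh)\sum_k\int_0^{T_k(h-s)}r^k(X^k_u)\,du. \tag{2.3}$$
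The value is $v(s,x)=\sup_TE_xR_s(T)$. A strategy that attains it is *optimal at date $s$*. When no date is mentioned, $s=0$.

## 3. Solution

Let $G^k(u,y)=E_0\,r^k(y+\overline X^k_u)$. The *index function* of arm $k$ is
$$\Gamma^k(y)=\frac1A\int_0^\infty\alpha(u)\,G^k(u,y)\,du. \tag{3.1}$$
For $t>0$ define
$$g^k(t,y)=E\big[G^k(H-t,y);\,H>t\big]. \tag{3.2}$$
When $\alpha(t)>0$, we call $\Gamma^k_t(y)=g^k(t,y)/\alpha(t)$ the *index at date $t$*. By Fubini's theorem, $\int_0^\infty g^k(t,y)\,dt=A\,\Gamma^k(y)$, so $\Gamma^k$ is an average of the $\Gamma^k_t$.

**Definition.** The bandit is *coherent* if, for all arms $j,k$ and all states $y,z$, the function $t\mapsto\Gamma^j_t(y)-\Gamma^k_t(z)$ does not take both strictly positive and strictly negative values.

A *ranking* is a family $\pi=(\pi^1,\dots,\pi^d)$ of continuous nondecreasing real functions. A strategy $T$ is a *$\pi$-strategy* if, almost surely and for every $k$,
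$$\pi^k[X^k_T(t)]=\bigvee_j\pi^j[X^j_T(t)]\qquad\text{for } dT_k\text{-a.e. }t, \tag{3.3}$$
$$\xi^k_T(t)=0\qquad\text{for } d(t-T_k(t))\text{-a.e. }t. \tag{3.4}$$
An *index strategy* is a $\pi$-strategy for $\pi=\Gamma$.

A strategy that satisfies (3.4) will be called *uninterrupted*. This is the requirement in [9] that excursions be completed without switching, read so as to exclude time-sharing as well as pauses. That reading is needed: two arms $X^k_u=u$ with $r^k(y)=y$, each pulled at half speed, satisfy (3.3) but are not played optimally.

**Theorem 3.1 (Optimality).** *Index strategies exist. If the bandit is coherent, then every index strategy $T^*$ is optimal at every date $s\ge0$, and*
$$v(s,x)=E_x\int_0^\infty\alpha(s+t)\bigvee_{k=1}^d\Gamma^k_{s+t}\big[\underline X^k_{T^*}(t)\big]\,dt,\qquad x\in\mathbb R^d. \tag{3.5}$$

The integrand is zero where $\alpha$ vanishes. If $\alpha(t)=e^{-\beta t}$, then $\Gamma^k_t=\Gamma^k$ for all $t$, and $\Gamma^k$ is the index given by (3.2) and (4.5) of [9]. Every bandit is then coherent, and we recover Theorem 3.1 of [9] with its value formula.

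**Theorem 3.2 (Necessity).** *Let $\pi$ be a ranking and let $j\ne k$. Suppose that, in the two-armed bandit formed by arms $j$ and $k$, every $\pi$-strategy is optimal, from every initial state and at every date. Then*
$$\pi^j(y)\ge\pi^k(z)\quad\Longrightarrow\quad g^j(t,y)\ge g^k(t,z)\ \text{ for all } t>0. \tag{3.6}$$
*Consequently, a ranking with this optimality property for all pairs of arms exists if and only if the bandit is coherent. For any such ranking, all $\pi$-strategies are index strategies.*

The next theorem places no restriction on the form of the strategies. Write $\Gamma^{k,\beta}$ for the classical index, that is, (3.1) with $\alpha(t)=e^{-\beta t}$.

**Theorem 3.3 (All horizons).** *Suppose that (2.1) holds with $\alpha(t)=e^{-\beta_0t}$ for some $\beta_0>0$. The following are equivalent.*

1. *Each pair of arms admits, from each initial state, a single strategy that is optimal for all fixed horizons.*
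2. *No difference $\Gamma^{j,\beta}(y)-\Gamma^{k,\beta}(z)$ takes both strict signs as $\beta$ ranges over $(\beta_0,\infty)$.*
3. *No difference $G^j(u,y)-G^k(u,z)$ takes both strict signs as $u$ ranges over $[0,\infty)$.*

*In that case, a classical index strategy for any one $\beta>\beta_0$ is optimal for the $d$-armed bandit under every discount function that satisfies (2.1).*

Without coherence we have the following bound.

**Proposition 3.4.** *Let $\omega(t)$ be the diameter of the set $\{\Gamma^k_t(y)-\Gamma^k(y):1\le k\le d,\ y\in\mathbb R\}$. Every index strategy $T^*$ satisfies*
$$v(s,x)-E_xR_s(T^*)\le\int_s^\infty\alpha(t)\,\omega(t)\,dt. \tag{3.7}$$

## 4. Index representations

Sections 4.1 and 4.2 concern a single arm, and its superscript is dropped.

**4.1. Regularity.** Let
$$\bar g(t,y)=E_0\big[r^+(y+\overline X_{H-t});H>t\big]+\alpha(t)\,r^-(y).$$
Then $|g|\le\bar g$, and $\bar g$ is nonincreasing in $t$. The first term is nondecreasing in $y$, and its integral over $t$ is $E_y\int\alpha(u)r^+(\overline X_u)\,du$. Hence (2.1) gives
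$$\int_0^\infty\bar g(t,y)\,dt<\infty,\qquad E_y\int_0^\infty\bar g(t,\underline X_t)\,dt<\infty. \tag{4.1}$$
In particular, $\bar g(t,y)$ is finite for $t>0$.

By dominated and monotone convergence, $\Gamma$ and $\Gamma_t$ are continuous and nondecreasing, with limits $\inf r$ at $-\infty$ and $\sup r$ at $+\infty$. Since $X$ has no fixed discontinuities, $g(t,y)$ is right-continuous in $t>0$.

**4.2. Wiener–Hopf.** We use the factorization in the following form, valid for every Lévy process ([15], Section 45). If $e$ is an independent exponential time, then $\underline X_e$ and $\xi_e$ are independent. Moreover, for each fixed $u$, and hence also for $u=e$, the variable $\xi_u$ has the $P_0$-law of $\overline X_u$.

It follows that, for $c>0$,
$$E_{y+c}\,r^+(X_e)\ge P_0(\underline X_e\ge-c)\,E_y\,r^+(\overline X_e),\qquad E_{y-c}\,r^-(X_e)\ge P_0(\overline X_e\le c)\,E_y\,r^-(\underline X_e).$$
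So for exponential $\alpha$, (2.1) holds as soon as $E_y|r(X_e)|<\infty$ for all $y$. This is the condition of [9].

Inverting the Laplace transform in the factorization gives the representation that we need.

**Lemma 4.1.** *Let $F\ge0$ be Borel, and put $\widehat F(t,m)=E_0[F(m,\overline X_{H-t});H>t]$. For $s\ge0$,*
$$E_y\int_0^\infty\alpha(s+u)\,F(\underline X_u,\xi_u)\,du=E_y\int_0^\infty\widehat F(s+u,\underline X_u)\,du. \tag{4.2}$$

*Proof.* Both sides are finite measures in $F$, so we may take $F(m,z)=F_1(m)F_2(z)$ with bounded factors. Consider the two continuous functions of $h$
$$\int_0^hE_y[F_1(\underline X_u)F_2(\xi_u)]\,du,\qquad \int_0^hE_yF_1(\underline X_u)\,E_0F_2(\overline X_{h-u})\,du.$$
Both have Laplace transform $q^{-2}E_yF_1(\underline X_e)\,E_0F_2(\overline X_e)$ at $q>0$, where $e$ has rate $q$. They are therefore equal. Put $h=(H-s)^+$ and take expectations. □

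If $F(m,z)=r(\chi(m)+z)$, then $\widehat F(t,m)=g(t,\chi(m))$. For such signed $F$ we apply the lemma to the positive and negative parts.

**4.3. A common scale.** In a coherent bandit,
$$\Gamma^j(y)\ge\Gamma^k(z)\quad\Longrightarrow\quad g^j(t,y)\ge g^k(t,z)\ \text{ for all } t>0. \tag{4.3}$$
Otherwise $g^j(\cdot,y)-g^k(\cdot,z)$ would be nonpositive everywhere and, by right-continuity, negative on an interval. Its integral would then be negative.

**Lemma 4.2.** *If the bandit is coherent, there is a function $\Phi(t,\gamma)$ on $(0,\infty)\times\mathbb R$, continuous and nondecreasing in $\gamma$ and integrable in $t$, such that*
$$g^k(t,y)=\Phi(t,\Gamma^k(y))\ \text{ for all } k,\qquad \int_0^\infty\Phi(t,\gamma)\,dt=A\gamma. \tag{4.4}$$

*Proof.* Fix $t$. The set $J_k=\Gamma^k(\mathbb R)$ is an interval with endpoints $\inf r^k$ and $\sup r^k$. By (4.3), the first formula defines a nondecreasing function $\Phi(t,\cdot)$ on $J=\bigcup_kJ_k$. It maps $J_k$ onto an interval, so it is continuous on $J_k$. At a finite endpoint $b$ of $J_k$, its value or limit from within $J_k$ is $\alpha(t)b$, by Section 4.1. Put $\Phi(t,\gamma)=\alpha(t)\gamma$ off $J$. Then (4.4) holds.

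Every finite endpoint $b$ satisfies $\Phi(t,b)=\alpha(t)b$. This is immediate unless $b$ is interior to some $J_j$, and in that case it follows from continuity on $J_j$. The endpoints cut the line into finitely many open intervals, each contained in some $J_k$ or disjoint from $J$. On the closure of each of them, $\Phi(t,\cdot)$ is continuous and nondecreasing. □

## 5. Index strategies

**5.1. Construction.** We merge the lower envelopes, as in [12, 4, 9]. Details are given because we need (3.4) and formula (5.3) below. For use in Section 8, the functions $\pi^k$ are for now only nondecreasing and left-continuous.

The process $\ell^k(u)=\pi^k(\underline X^k_u)$ is nonincreasing and right-continuous. With $|\cdot|$ denoting Lebesgue measure, put
$$\sigma^k(\gamma)=|\{u:\ell^k(u)>\gamma\}|,\qquad \rho^k(\gamma)=|\{u:\ell^k(u)\ge\gamma\}|=\sigma^k(\gamma-),$$
$$N(\gamma)=\sum_k\sigma^k(\gamma),\qquad \Lambda(t)=\min\{\gamma:N(\gamma)\le t\}.$$
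Then $\bigvee_k\ell^k(t)\le\Lambda(t)\le\bigvee_k\ell^k(0)$, and
$$\ell^k(u)>\gamma\iff u<\sigma^k(\gamma),\qquad \Lambda(t)>\gamma\iff t<N(\gamma). \tag{5.1}$$

Given $t$, let $\gamma=\Lambda(t)$, so that $\sum_k\sigma^k(\gamma)\le t\le\sum_k\rho^k(\gamma)$. Start from the point $(\sigma^1(\gamma),\dots,\sigma^d(\gamma))$. Raise the first coordinate to $\rho^1(\gamma)$, then the second to $\rho^2(\gamma)$, and so on, stopping as soon as the coordinates add up to $t$. Call the resulting point $T^\pi(t)$. It is nondecreasing in $t$.

**Lemma 5.1.** *$T^\pi$ is an uninterrupted strategy, and it is a $\pi$-strategy when $\pi$ is a ranking. The measure $dT^\pi_k$ is the image on $[0,\infty)$ of Lebesgue measure under*
$$\zeta_k(u)=u+\sum_{j<k}\rho^j(\ell^k(u))+\sum_{j>k}\sigma^j(\ell^k(u)), \tag{5.3}$$
*and $T^\pi_k(\zeta_k(u))=u$ whenever $\zeta_k(u)<\infty$.*

*Proof.* Write $T=T^\pi$. By construction, $p=T(t)$ satisfies
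$$\ell^k(u)\ge\ell^j(w)\quad\text{whenever } j\ne k,\ u<p_k,\ w>p_j,\quad\text{strictly if } j<k. \tag{5.2}$$
No other point $p'$ with coordinate sum $t$ satisfies (5.2). If one did, we could choose $p'_k<u<p_k$ and $p_j<w<p'_j$, and obtain $\ell^k(u)\ge\ell^j(w)\ge\ell^k(u)$ with one inequality strict. Also by (5.2), $u<T_k(t)$ implies $\zeta_k(u)<t$, and $u>T_k(t)$ implies $\zeta_k(u)>t$. This proves the assertions about $\zeta_k$.

*Adaptedness.* Let $T'$ be built in the same way from the stopped processes $\ell^k(\cdot\wedge q_k)$. If $p<q$ in every coordinate, stopping does not affect (5.2), since only $w$ close to $p_j$ need be tested. Hence $\{T(t)<q\}=\{T'(t)<q\}\in\mathscr F_q$. The filtration is right-continuous, so $T$ is a strategy.

*Excursions.* For a fixed $m$, let $\tau^k(m)=\inf\{u:\underline X^k_u\le m\}$. Then $\xi^k$ vanishes at $\tau^k(m)$, almost surely on the event that this time is finite. Indeed, if it does not, then $X^k$ jumps upward from the left limit $m$, at a time that is announced by $\tau^k(m+1/n)$. Quasi-left-continuity excludes this.

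Each $\sigma^k(\gamma)$ is of the form $\tau^k(m)$ or is identically $0$ or $\infty$. By independence of the arms, almost surely $\xi^k$ vanishes at all of the following countably many times, when they are finite:

- (a) $\tau^k(m)$, where $m$ is a discontinuity of $\pi^k$;
- (b) $\sigma^k(\gamma)$, where $\rho^j(\gamma)>\sigma^j(\gamma)$ for some $j\ne k$.

Now let $u=T_k(t)$ and $\gamma=\Lambda(t)$, and suppose that $\xi^k_u>0$. Then $u>0$, and $\underline X^k$ is continuous at $u$ and constant just after $u$. By (a), the same is true of $\ell^k$. Since $\sigma^k(\gamma)\le u\le\rho^k(\gamma)$, we get $\ell^k(u)=\gamma$ and $u<\rho^k(\gamma)$. If $u>\sigma^k(\gamma)$, then $k$ is the coordinate being raised. If $u=\sigma^k(\gamma)$, then by (b) no other coordinate can be raised at level $\gamma$. In both cases $T_k$ has right derivative 1 at $t$, which proves (3.4).

*Following the leader.* For $dT_k$-a.e. $t$, $T_k(t)$ is a positive continuity point of $\ell^k$, and then (5.2) gives $\ell^k_T(t)\ge\ell^j_T(t)$. For $j\ne k$ we have $dT_k\le d(t-T_j)$, so (3.4) gives $\ell^j_T(t)=\pi^j[X^j_T(t)]$ for $dT_k$-a.e. $t$. This proves (3.3). □

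**5.2. The level process.** All $\pi$-strategies descend through the levels in the same way.

**Lemma 5.2.** *Let $\pi$ be a ranking and $T^*$ a $\pi$-strategy. Almost surely,*
$$\bigvee_j\ell^j_{T^*}(t)=\Lambda(t)\ \text{ for all } t,\qquad \ell^k_{T^*}(t)=\Lambda(t)\ \text{ for } dT^*_k\text{-a.e. } t. \tag{5.4}$$
*Moreover, every strategy $T$ satisfies*
$$\sum_k\int_0^{T_k(h)}\ell^k(u)\,du\le\int_0^h\Lambda(t)\,dt,\qquad h\ge0, \tag{5.5}$$
*with equality for $T=T^*$.*

*Proof.* Fix $t$, and let $\lambda=\bigvee_j\ell^j_{T^*}(t)$. By (3.3), $\pi^k(X^k_u)\ge\lambda$ for a.e. $u<T^*_k(t)$, and by right-continuity for all such $u$. Thus $\ell^k\ge\lambda$ before $T^*_k(t)$, and $\ell^k\le\lambda$ from $T^*_k(t)$ on.

It follows that $N(\lambda)\le t$. For $\gamma<\lambda$ we have $\sigma^k(\gamma)\ge T^*_k(t)$ for all $k$, strictly for an arm that attains $\lambda$, so $N(\gamma)>t$. Hence $\lambda=\Lambda(t)$. The second part of (5.4) holds whenever $T^*_k(t)$ is a positive continuity point of $\ell^k$, and it gives equality in (5.5) for $T^*$.

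Finally, $p_k=T^*_k(h)$ maximizes $\int_0^{p_k}(\ell^k(u)-\Lambda(h))\,du$. Summing over $k$ gives (5.5). □

## 6. Index calculations

**6.1. Symmetric bandits.** Suppose that the arms have the same transition law and the same reward function. Their indices at any date are then one nondecreasing function, so the bandit is coherent for every $\alpha$.

Let $T^*$ be a $\pi$-strategy for $\pi^k(y)=y$. It is an index strategy for all $\alpha$ and $r$ satisfying (2.1), and hence optimal for all of them at once. By bounded convergence this extends to $r=1_{[c,\infty)}$. So, for every $h$ and $c$, following the leader maximizes the expected time in $[0,h]$ spent pulling an arm whose state is at least $c$.

If there are no downward jumps and all arms start from $a$, then first-passage times add, and $N(a-c)$ has the law of $\sigma^1(a-dc)$. Thus $\Lambda(t)$ has the $P_0$-law of $a+\underline X_t/d$. By (3.5) and Lemma 4.1,
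$$v(0,a,\dots,a)=E_0\int_0^\infty\alpha(t)\,r\Big(a+\xi_t+\frac1d\,\underline X_t\Big)\,dt,$$
in agreement with the path decomposition in [9], Theorem 5.2. For standard Brownian arms, $r(y)=y$ and horizon $h$, the value is $ah+\frac23(1-\frac1d)\sqrt{2/\pi}\,h^{3/2}$.

**6.2. Linear rewards.** Let $r^k(y)=c_ky$ with $c_k>0$. Assume that the drivers have finite means and that $\int t\,\alpha(t)\,dt<\infty$. Spitzer's formula $E_0\overline X_t=\int_0^tE_0X_u^+\,du/u$ gives
$$\Gamma^k_t(y)=c_ky+b_k(t),\qquad b_k(t)=c_k\int_0^\infty\frac{\alpha(t+u)}{\alpha(t)}\,E_0(X^k_u)^+\,\frac{du}u .$$
The bandit is coherent if and only if every difference $b_j-b_k$ is constant.

*6.2.1. Mirror images.* If $X$ has mean zero, then $E_0X_u^+=E_0(-X_u)^+$. A bandit made of copies of $X$ and of $-X$, with equal slopes, is therefore coherent for every such $\alpha$. Following the leader among the states is optimal, even if some arms jump only upward and others only downward.

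*6.2.2. Stable arms.* Let the drivers be strictly stable with a common exponent $\kappa\in(1,2]$ and arbitrary skewness. If $c_kE_0(X^k_1)^+$ does not depend on $k$, then the $b_k$ coincide, and ranking by $c_ky$ is optimal for every such $\alpha$. At a fixed horizon $h$,
$$b_k(t)=\kappa\,c_k\,E_0(X^k_1)^+\,(h-t)^{1/\kappa},$$
so the condition is then also necessary for coherence.

In particular, driftless Brownian arms with $c_k=1$ and unequal volatilities $a_k$ are incoherent at a fixed horizon. For them, (3.7) bounds the loss by $\frac{16}{81}\sqrt{2/\pi}\,(\max a_k-\min a_k)\,h^{3/2}$, for any number of arms.

*6.2.3. An Erlang horizon.* Let $\alpha(t)=(1+\beta t)e^{-\beta t}$. This function is not convex, so it is not a mixture of exponentials. Here
$$b_k(t)=c_k\int_0^\infty e^{-\beta u}E_0(X^k_u)^+\frac{du}u+\frac{\beta c_k}{1+\beta t}\int_0^\infty e^{-\beta u}E_0(X^k_u)^+\,du .$$
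Coherence holds exactly when $c_k\int e^{-\beta u}E_0(X^k_u)^+\,du$ is the same for all $k$. Any drivers with finite means, none of them nonincreasing, therefore form a coherent bandit for suitable slopes.

## 7. Proof of optimality

Existence was proved in Lemma 5.1. In this section $\ell^k$, $\sigma^k$, $N$ and $\Lambda$ refer to $\pi=\Gamma$. We begin by extending Proposition 8.1 of [9] to general $\alpha$. Coherence is not needed for this step.

**Proposition 7.1.** *Let $\chi:\mathbb R\to\mathbb R$ be the identity or a constant. For every strategy $T$, arm $k$ and date $s$,*
$$E_x\int_0^\infty\alpha(s+t)\,r^k\big[\chi(\underline X^k_T(t))+\xi^k_T(t)\big]\,dT_k(t)\le E_x\int_0^\infty g^k\big(s+t,\chi(\underline X^k_T(t))\big)\,dT_k(t). \tag{7.1}$$
*Both sides converge absolutely, and they are equal if $T$ is uninterrupted.*

*Proof.* Drop the superscript $k$. Let $\mathscr G$ be the usual augmentation of the filtration $\mathscr F^k_u\vee\bigvee_{j\ne k}\mathscr F^j_\infty$. Then $X$ is a $\mathscr G$-Lévy process. Put $m_u=\chi(\underline X_u)$ and
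$$Y(c,u)=\alpha(s+c+u)\,r(m_u+\xi_u)-g(s+c+u,m_u),\qquad c\ge0,\ u>0 .$$
This is right-continuous in $c$. Both terms are dominated by
$$\alpha(u)\big(|r(m_u)|+|r(m_u+\xi_u)|\big)+\bar g(u,m_u),$$
which is $P_x\otimes du$-integrable by (2.1), (4.1) and Section 4.2.

For a $\mathscr G$-stopping time $\tau$ and $u\ge\tau$, let $\xi^\tau_u=X_u-\inf_{[\tau,u]}X$, so that $0\le\xi^\tau_u\le\xi_u$. Apply the strong Markov property at $\tau$, and then Lemma 4.1 at date $s+c+\tau$ with $F(m,z)=r(\chi(m\wedge\underline X_\tau)+z)$. This gives
$$Q(c,\tau):=E_x\int_\tau^\infty Y(c,u)\,du=E_x\int_\tau^\infty\alpha(s+c+u)\big[r(m_u+\xi_u)-r(m_u+\xi^\tau_u)\big]\,du .$$
Thus $Q(c,\tau)$ is nonnegative and nonincreasing in $c$. It vanishes if $\xi_\tau=0$ on $\{\tau<\infty\}$.

Let $D(t)=t-T_k(t)$. Fix $\varepsilon>0$, and put $D_\varepsilon=\varepsilon\lceil D/\varepsilon\rceil$. For $n\ge0$ define
$$\theta_n=\inf\{t:D(t)>n\varepsilon\},\qquad \tau_n=T_k(\theta_n)=\theta_n-n\varepsilon,$$
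and let $\tau_{-1}=0$. Each $\tau_n$ is a stopping time, because $\{\tau_n<u\}=\{T_k(u+n\varepsilon)<u\}\in\mathscr G_u$. Since $Q(0,0)=0$,
$$\begin{aligned}E_x\int_0^{\theta_M}Y(D_\varepsilon(t),T_k(t))\,dT_k(t)&=\sum_{n=0}^M\big[Q(n\varepsilon,\tau_{n-1})-Q(n\varepsilon,\tau_n)\big]\\&=\sum_{n=0}^{M-1}\big[Q((n+1)\varepsilon,\tau_n)-Q(n\varepsilon,\tau_n)\big]-Q(M\varepsilon,\tau_M)\le0 .\end{aligned}$$

Suppose that $T$ is uninterrupted and $\theta_n<\infty$. The measure $dD$ charges every right neighborhood of $\theta_n$, so each of these contains a zero of $\xi_T$. By right-continuity, $\xi_{\tau_n}=0$. All the terms above then vanish.

Now let $M\to\infty$ and then $\varepsilon\to0$. Dominated convergence yields both assertions. □

*Proof of Proposition 3.4.* Assume that the bound is finite. Let $\omega^+(t)$ and $\omega^-(t)$ be the supremum and infimum, over $k$ and $y$, of $g^k(t,y)-\alpha(t)\Gamma^k(y)$. Both are integrable. By Proposition 7.1 with $\chi$ the identity, and (5.5) integrated as in (2.3),
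$$E_xR_s(T)-\int_s^\infty\omega^+(t)\,dt\le E_x\int_0^\infty\alpha(s+t)\Lambda(t)\,dt\le E_xR_s(T^*)-\int_s^\infty\omega^-(t)\,dt$$
for every $T$. Since $\omega^+-\omega^-=\alpha\omega$, this is (3.7). □

For the rest of this section the bandit is coherent. By Proposition 7.1, (4.4) and (5.4), every index strategy satisfies
$$E_xR_s(T^*)=V(s,x):=E_x\int_0^\infty\Phi(s+t,\Lambda(t))\,dt, \tag{7.2}$$
and $V$ is the right-hand side of (3.5). It remains to show that no strategy earns more than $V$.

Let $\nu(dt,d\gamma)=dt\,\Phi(t,d\gamma)$. This is a positive measure on $(0,\infty)\times\mathbb R$, and by (4.4) its second marginal is $A\,d\gamma$. For Borel functions $a,b:\mathbb R\to[0,\infty]$, write
$$\nu[a,b)=\nu\{(t,\gamma):a(\gamma)\le t<b(\gamma)\}.$$
The next lemma says that an arm cannot gain from being delayed, even when each index level is delayed by a different amount.

**Lemma 7.2.** *If $a\le b$ are deterministic, then for every arm $j$,*
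$$E_x\,\nu[a,a+\sigma^j)\ge E_x\,\nu[b,b+\sigma^j).$$

*Proof.* For $s\ge0$, consider the measure
$$\mu_s(B)=E_x\,\nu\{(t,\gamma):\gamma\in B,\ s\le t<s+\sigma^j(\gamma)\}\le A|B| .$$
We first show that $\mu_s$ is nonincreasing in $s$. Above the interval $J_j=\Gamma^j(\mathbb R)$ we have $\sigma^j=0$, and below it $\sigma^j=\infty$. The claim is clear in both regions. As $\mu_s$ has no atoms, it suffices to treat $B=[\Gamma^j(y_1),\Gamma^j(y_2))$ with $y_1<y_2$. Let $\chi(m)=(m\wedge y_2)\vee y_1$. By (5.1), (4.4) and Lemma 4.1,
$$\begin{aligned}\mu_s(B)&=E_x\int_0^\infty\big[g^j(s+u,\chi(\underline X^j_u))-g^j(s+u,y_1)\big]\,du\\&=E_x\int_0^\infty\alpha(s+u)\big[r^j(\chi(\underline X^j_u)+\xi^j_u)-r^j(y_1+\xi^j_u)\big]\,du .\end{aligned}$$
The last bracket is nonnegative and does not involve $s$. This proves the claim.

Now restrict $\nu$ to $|\gamma|\le M$, where it is finite. Round $a$ and $b$ down to multiples of $2^{-n}$, leaving infinite values unchanged, and call the results $a_n\le b_n$. The desired inequality holds for $a_n$ and $b_n$: apply the claim on each of the countably many sets where both are constant. Since $a_n\uparrow a$, the indicator of $\{a_n\le t<a_n+\sigma^j\}$ converges pointwise to that of $\{a\le t<a+\sigma^j\}$, and likewise for $b$. Let $n\to\infty$ and then $M\to\infty$. □

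**Lemma 7.3.** *Fix $k$ and $\delta>0$, and let $x'$ be $x$ with its $k$th coordinate replaced by $X^k_\delta$. Then*
$$V(s,x)\ge E_x\Big[\int_0^\delta\alpha(s+u)\,r^k(X^k_u)\,du+V(s+\delta,x')\Big]. \tag{7.3}$$

*Proof.* Let $U^k(s,y)=E_y\int_0^\infty\alpha(s+u)r^k(X^k_u)\,du$. By Lemma 4.1 and (4.4), this equals $E_y\int\Phi(s+t,\ell^k(t))\,dt$. By (5.1), the inequalities $\ell^k(t)\le\gamma<\Lambda(t)$ are equivalent to $\sigma^k(\gamma)\le t<N(\gamma)$. Subtracting from (7.2) and using independence, we obtain
$$V(s,x)=U^k(s,x^k)+E_xK(s+\sigma^k),\qquad K(a):=E_x\,\nu\Big[a,\ a+\sum_{j\ne k}\sigma^j\Big). \tag{7.4}$$

The functional $K$ is nonnegative and does not depend on $x^k$. It is also nonincreasing. Indeed,
$$K(a)=\sum_{j\ne k}E_x\,\nu[a^j,a^j+\sigma^j),\qquad a^j=a+\sum_{i<j,\ i\ne k}\sigma^i,$$
and $a^j$ is independent of arm $j$, so Lemma 7.2 applies to each term.

Let $\tilde\sigma^k$ be defined like $\sigma^k$, from the shifted path $X^k_{\delta+\cdot}$. Since $\underline X^k_{\delta+u}\le\inf_{[\delta,\delta+u]}X^k$, we have $\sigma^k\le\delta+\tilde\sigma^k$. By the Markov property and (7.4), the right-hand side of (7.3) equals
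$$U^k(s,x^k)+E_xK(s+\delta+\tilde\sigma^k)\le U^k(s,x^k)+E_xK(s+\sigma^k)=V(s,x).\qquad\square$$

*Proof of Theorem 3.1.* Let $T$ be any strategy. We approximate it by a lattice path, in the manner of [17].

For $p\in\mathbb R^d_+$, let $\theta(p)=\max\{t:T(t)\le p\}$. The variable $T_k(\theta(p))$ is the supremum over rational $t$ of $T_k(t)1_{\{T(t)\le p\}}$, so it is $\mathscr F_p$-measurable. By continuity, $T_k(\theta(p))=p_k$ for some $k$. Let $k(p)$ be the least such $k$.

Fix $\delta>0$. Put $S_0=0$, and obtain $S_{n+1}$ from $S_n$ by adding $\delta$ to coordinate $k(S_n)$. By induction, $\{S_n=p\}\in\mathscr F_p$ and
$$S_n-(\delta,\dots,\delta)\le T(\theta(S_n))\le S_n .$$
Let $T^\delta$ interpolate the points $T^\delta(n\delta)=S_n$ linearly. Since $0\le n\delta-\theta(S_n)\le d\delta$, each coordinate of $T^\delta$ stays within $(d+1)\delta$ of the same coordinate of $T$. By (2.3) and dominated convergence, $E_xR_s(T^\delta)\to E_xR_s(T)$ as $\delta\to0$.

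The increments of arm $k$ after $p_k$ are independent of $\mathscr F_p$. We may therefore apply (7.3) on each event $\{S_n=p,\ k(p)=k\}$. Writing $X_p=(X^1_{p_1},\dots,X^d_{p_d})$ and iterating, we get
$$V(s,x)\ge E_x\sum_k\int_0^{n\delta}\alpha(s+t)\,r^k[X^k_{T^\delta}(t)]\,dT^\delta_k(t)+E_xV(s+n\delta,X_{S_n}).$$
By (7.4), $V\ge U^1$. Hence the last term is at least
$$-E_x\int_0^\infty\big(\alpha(n\delta)\wedge\alpha(u)\big)\,|r^1(X^1_u)|\,du,$$
which tends to $0$ as $n\to\infty$. So $V(s,x)\ge E_xR_s(T^\delta)$, and letting $\delta\to0$ gives $V(s,x)\ge E_xR_s(T)$. Together with (7.2), this proves the theorem. □

## 8. Proofs of necessity

We shall twice use the following minimum principle.

**Lemma 8.1.** *Let $\Psi$ be bounded and Borel on $[0,\infty]$, with $\Psi(s)\to\Psi(\infty)=0$ as $s\to\infty$. Let $\eta$ be a random variable in $(0,\infty]$. If $\Psi(s)\ge E\Psi(s+\eta)$ for all $s$, then $\Psi\ge0$.*

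*Proof.* Iterate the inequality with independent copies of $\eta$. Their partial sums tend to infinity. □

*Proof of Theorem 3.2.* Label the two arms 1 and 2, in either order, and suppose that $\pi^1(y)\ge\pi^2(z)$. The main step is to show that
$$\int_s^\infty\big[g^1(t,y)-g^2(t,z)\big]\,dt\ge0,\qquad s\ge0. \tag{8.1}$$

*An interchange.* Fix $y'>y$ and $\varepsilon\in(0,1]$, and start the arms from $(y',z)$. Let $\tilde\pi^1=\pi^1$, and
$$\tilde\pi^2(m)=\begin{cases}\pi^2(m),&m\le z-\varepsilon,\\ \pi^1(y')+1,&m>z-\varepsilon.\end{cases}$$
These functions are nondecreasing and left-continuous. By Lemma 5.1, $T=T^\pi$ and $\tilde T=T^{\tilde\pi}$ are uninterrupted strategies. By hypothesis, $T$ is optimal at every date. The strategy $\tilde T$ begins by pulling arm 2 for the time
$$\tau=\inf\{w:\underline X^2_w\le z-\varepsilon\}>0 .$$
By (5.3), $\zeta_1\le\tilde\zeta_1$, and $\zeta_2=\tilde\zeta_2$ on $[\tau,\infty)$. For $w<\tau$,
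$$\tilde\zeta_2(w)=w,\qquad \zeta_2(w)=w+\rho^1(\ell^2(w)).$$
With all functions of the date set to zero at $\infty$,
$$\begin{aligned}R_s(T)-R_s(\tilde T)={}&\int_0^\infty\big[\alpha(s+\zeta_1(u))-\alpha(s+\tilde\zeta_1(u))\big]\,r^1(X^1_u)\,du\\&-\int_0^\tau\big[\alpha(s+w)-\alpha(s+\zeta_2(w))\big]\,r^2(X^2_w)\,dw .\end{aligned}$$

Both brackets are nonnegative. The difference therefore does not decrease if we replace $X^1$ by the larger process $y'+\xi^1$, and $X^2$ by $z-\varepsilon+\xi^2$, which is smaller on $[0,\tau)$. After this replacement, Proposition 7.1 applies to both strategies, with constant $\chi$ and with equality. Put $f_\varepsilon(t)=g^1(t,y')-g^2(t,z-\varepsilon)$. Using $dT_1=dt-dT_2$, and the same for $\tilde T$, we obtain
$$0\le E\int_0^\tau\big[f_\varepsilon(s+w)-f_\varepsilon\big(s+w+\rho^1(\ell^2(w))\big)\big]\,dw,\qquad s\ge0. \tag{8.2}$$

*Inversion.* For $0\le\varepsilon\le1$, let $\eta_\varepsilon=\rho^1(\pi^2(z-\varepsilon))$. These variables depend only on arm 1. We have $\eta_0>0$ because $y'>y$, and $\eta_\varepsilon\downarrow\eta_0$ as $\varepsilon\downarrow0$ because $\rho^1$ is left-continuous. For $w<\tau$, the delay $\rho^1(\ell^2(w))$ lies in $[\eta_0,\eta_\varepsilon]$. Define
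$$h_\varepsilon(t)=E\inf\{f_0(t+c):\eta_0\le c\le\eta_\varepsilon\}.$$
By Section 4.1, all the $|f_\varepsilon|$, and hence all the $|h_\varepsilon|$, are bounded by one nonincreasing integrable function. Since $f_\varepsilon\ge f_0$ and the arms are independent, (8.2) implies
$$E\int_s^{s+\tau}(f_\varepsilon-h_\varepsilon)(t)\,dt\ge0,\qquad s\ge0 .$$
Lemma 8.1, with $\eta=\tau$, now gives $\int_s^\infty(f_\varepsilon-h_\varepsilon)\,dt\ge0$ for all $s$.

Let $\varepsilon\downarrow0$. Then $f_\varepsilon\to f_0$, and $h_\varepsilon(t)\to Ef_0(t+\eta_0)$ by right-continuity. Hence
$$\int_s^\infty f_0(t)\,dt\ge E\int_{s+\eta_0}^\infty f_0(t)\,dt,\qquad s\ge0 .$$
Lemma 8.1, with $\eta=\eta_0$, gives $\int_s^\infty f_0\,dt\ge0$. Letting $y'\downarrow y$ proves (8.1).

*Removing the integral.* Suppose first that $\pi^1(y-c)=\pi^2(z+c)$ for some $c\ge0$. At these states (8.1) holds under both labelings of the arms, so the integral vanishes for every $s$. By monotonicity and right-continuity,
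$$g^1(t,y)\ge g^1(t,y-c)=g^2(t,z+c)\ge g^2(t,z),\qquad t>0 .$$
If there is no such $c$, then $\pi^1(y-c)>\pi^2(z+c)$ for all $c\ge0$, by continuity. Now (8.1) with $s=0$ gives $\Gamma^1(y-c)\ge\Gamma^2(z+c)$. Letting $c\to\infty$, we find that $\inf r^1\ge\sup r^2$, and (3.6) follows again.

A ranking compares any two states one way or the other. So if (3.6) holds for all pairs of arms, the bandit is coherent. Integrating (3.6) over $t$ shows that $\pi$-strategies are index strategies. Conversely, each pair of arms in a coherent bandit is coherent, and Theorem 3.1 shows that $\pi=\Gamma$ has the required property. □

*Proof of Theorem 3.3.* Under the hypothesis, (2.1) holds for every fixed horizon. Also, $G^k(u,y)$ is finite and continuous in $u$, with Laplace transform $\Gamma^{k,\beta}(y)/\beta$ for $\beta>\beta_0$.

*1 implies 2.* Start arms $j$ and $k$ from $(y,z)$, and let $T$ be optimal for all horizons. By (2.3), it is optimal for every discount rate $\beta>\beta_0$. Suppose that $\Gamma^{j,\beta}(y)>\Gamma^{k,\beta}(z)$, and form $\ell^j$, $\ell^k$ and $\Lambda$ from these indices. By Proposition 7.1 and (7.2), optimality forces equality in (5.5), almost surely for all $h$. For small $h$ we have $\ell^j(h)>\ell^k(0)$, and equality then requires $T_j(h)=h$. The opposite strict inequality at another rate would require $T_k(h)=h$ for small $h$, which is impossible.

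*2 implies 3.* Fix $j,k,y,z$. Let $C_+$ be the set of real $c$ such that $\Gamma^{j,\beta}(y-c)\ge\Gamma^{k,\beta}(z+c)$ for all $\beta>\beta_0$, and define $C_-$ with the opposite inequality. These sets are closed and cover $\mathbb R$.

If they have a common point $c$, then $G^j(\cdot,y-c)=G^k(\cdot,z+c)$, by uniqueness of Laplace transforms. By monotonicity, $G^j(\cdot,y)-G^k(\cdot,z)$ is then nonnegative if $c\ge0$ and nonpositive if $c\le0$. If they are disjoint, then one of them is all of $\mathbb R$, say $C_+$. In that case $\inf r^j\ge\sup r^k$, and the difference is nonnegative.

*3 implies 1 and the last assertion.* Let $\alpha$ satisfy (2.1). By (3.2), the bandit is coherent for $\alpha$. If $\Gamma^{j,\beta}(y)\ge\Gamma^{k,\beta}(z)$ for one $\beta>\beta_0$, then statement 3 and continuity give $G^j(\cdot,y)\ge G^k(\cdot,z)$. So the indices for $\alpha$ satisfy $\Gamma^j(y)\ge\Gamma^k(z)$. A classical index strategy is therefore an index strategy for $\alpha$, and it is optimal by Theorem 3.1. Applied to pairs of arms and fixed horizons, this gives statement 1. □
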